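# Gap-Free Distribution-Specific Indistinguishability at the Optimal Inconsistency Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-Specific Indistinguishability (DiSI) transfers trust from a clean training run to a contaminated one by making the two runs agree exactly, without noise. Its existing guarantees need gaps in the unknown gradient distribution, and they pay a union bound over all $d$ coordinates and $T$ iterations. We remove the gap conditions and determine the optimal dependence on $d$ and $T$. Suppose an adversary sees $n$ i.i.d. benign sources and then adds $c$ sources. We construct a deterministic, order-invariant operator whose updates always lie within $\alpha$ of the mean clipped gradient in every coordinate. For every benign distribution and all $n\ge\mathrm{poly}(d,T,1/\alpha)$, the adversary can change its training trajectory with probability
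$$O\Big(c\sqrt{\tfrac{T\log(d+1)}{\alpha n}}\Big).$$
For $c\ge2$ and $\alpha\le1/8$, we prove a lower bound for all deterministic operators that matches this rate up to an absolute constant. A variant of the operator also keeps an exponentially small rate when gaps are present.

## 1 Introduction

A model cannot carry a backdoor planted by certain sources if it equals the model trained without them. The DiSI framework (Anonymous, 2026) builds on this observation. It draws benign data $\mathsf R$ from an unknown distribution, lets an adversary add data $\mathsf A$ after seeing $\mathsf R$, and asks that training on $\mathsf R\cup\mathsf A$ and on $\mathsf R$ give the same result with high probability. The failure probability is the *inconsistency rate*. Three issues limit what is known about it.

**(i) Gap Conditions.** The known rates require the population histogram of each gradient coordinate to stay away from a decision boundary. The learner does not control this histogram.

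**(ii) Utility.** The known operators return a modal bin, return an average of leading bins, or abstain. None of these need be close to the mean gradient.

**(iii) Composition.** Local rates are summed over $dT$ decisions. Anonymous (2026, Section 5 and Appendix H) asks for an analysis of the whole update that avoids the factor $d$, and for better composition over iterations.

### 1.1 Consistency from Histogram Gaps

The main theorem of Anonymous (2026, Theorem 3.2) concerns threshold majority vote $\Phi_{\rm TMV}$ on one coordinate. Let the $n$ benign votes have sorted bin masses $p_{(1)}\ge\dots\ge p_{(m)}$, and let the adversary add $c$ votes. If the threshold $\tau$ satisfies $|\tau-(p_{(1)}-p_{(2)})n|\ge\beta n+c$, the inconsistency rate is at most
$$2e^{-\beta^2n/2}+(m-2)e^{-n(p_{(2)}-p_{(3)})^2/2}+e^{-n(p_{(1)}-p_{(2)})^2/2}.\tag{1}$$
Their Theorem 3.3 treats a second operator under a similar threshold condition, and their Proposition 3.4 multiplies the local rate by $dT$. Neither theorem applies at the threshold. The bound (1) is also vacuous when two of the three leading masses coincide.

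### 1.2 Consistency without Gaps

Without a gap, one must show that the sample rarely lands within $c$ votes of a boundary. In elections with a fixed number of alternatives, this phenomenon produces a transition at $c\asymp\sqrt n$ (Mossel et al., 2013; Xia, 2022). Training has exponentially many possible outputs, and its vote distribution can be arbitrarily degenerate.

Shifted grids allow a $d$-dimensional estimate to be rounded to one of $d+1$ canonical values (Saks & Zhou, 1999; Hoza & Klivans, 2018; Dixon et al., 2023). This limits the possible outputs but does not stop an adversary from choosing among them. Replicable algorithms settle the choice with shared random coins (Impagliazzo et al., 2022). A noise-free operator must settle it from the data, all of which the adversary sees.

### 1.3 Contributions

i) **A gap-free operator.** Theorem 2.2 holds for every distribution and guarantees accurate updates. Its rate grows as $\sqrt{T\log(d+1)}$, where the union bound gives $dT$. The same sources may be reused in all iterations.

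ii) **Optimality.** Theorem 2.3 matches the rate in $c$, $n$, $d$, $T$ and $\alpha$ simultaneously. Corollary 2.4 shows that coordinate-wise operators must pay a factor $d$.

iii) **Exponential rates under gaps.** Proposition 2.5 combines the new operator with $\Phi_{\rm TMV}$. The combination has the gap-free rate always, and an exponential rate under a gap condition.

## 2 Theoretical Foundation of Gap-Free Consistency

### 2.1 Input Data Model

We use the contamination model of Anonymous (2026), writing $n$ for their $n_0$. A *source* is a point of a measurable space $\mathcal X$, such as a local dataset with its mini-batch schedule. The benign sources $\mathsf R=(r_1,\dots,r_n)$ are i.i.d. from $\mathcal D$. The adversary then adds a multiset $\mathsf A$ with $|\mathsf A|\le c$. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

**Definition 2.1 (Protocol and accuracy).** A *protocol* is a sequence of measurable vote maps $g_t:(\mathbb R^d)^{t-1}\times\mathcal X\to[-1,1]^d$, for $t=1,\dots,T$. An *operator* is a deterministic map $\Phi$ from nonempty finite multisets $\mathsf X$ to trajectories $(v_1,\dots,v_T)\in(\mathbb R^d)^T$. It is *$\alpha$-accurate on $\mathsf X$* if
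$$\Big\|v_t-\frac1{|\mathsf X|}\sum_{x\in\mathsf X}g_t(v_1,\dots,v_{t-1};x)\Big\|_\infty\le\alpha\qquad\text{for all }t.$$

In gradient training, $g_t$ is a source's clipped gradient at the model produced by the updates $v_1,\dots,v_{t-1}$, with the clipping range scaled to $[-1,1]$. An accurate update on $\mathsf R\cup\mathsf A$ is within $\alpha+2c/n$ of the benign empirical mean.

### 2.2 The Optimal Inconsistency Rate

The inconsistency rate of the whole trajectory is
$$\Delta_c(\Phi,\mathcal D)=\Pr_{\mathsf R\sim\mathcal D^n}\big[\exists\,\mathsf A,\ |\mathsf A|\le c:\ \Phi(\mathsf R\cup\mathsf A)\ne\Phi(\mathsf R)\big].$$
A property that the reference model has with probability $1-\delta_0$ therefore holds for the contaminated model with probability at least $1-\delta_0-\Delta_c$.

**Theorem 2.2 (Gap-free consistency robustness).** *For all $d,T\ge1$, $\alpha\in(0,1]$ and every protocol, there is an operator $\Phi_\star$ that is $\alpha$-accurate on every input and satisfies*
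$$\Delta_c(\Phi_\star,\mathcal D)\le C\,c\sqrt{\frac{T\log(d+1)}{\alpha n}}\tag{2}$$
*for every $\mathcal D$, every $c\ge1$ and every $n\ge n_\star=\widetilde O(d^2T^8/\alpha^2)$. The operator does not depend on $\mathcal D$, $n$ or $c$. The bound also holds for $c$ deletions or replacements. For $T=1$, the operator runs in time polynomial in $|\mathsf X|$, $d$ and $1/\alpha$.*

Here $\widetilde O$ hides factors polylogarithmic in $d$, $T$ and $1/\alpha$.

**Theorem 2.3 (Matching lower bound).** *There is an absolute constant $\kappa>0$ such that, for all $d,T\ge1$ and $\alpha\in(0,1/8]$, some protocol on a finite space has the following property. Let $n\ge24/\alpha$ and $c\ge2$. If $\Phi$ is $\alpha$-accurate on $\mathsf R$ with probability at least $0.95$ under every distribution, then for some $\mathcal D$,*
$$\Delta_c(\Phi,\mathcal D)\ge\kappa\min\Big\{1,\ c\sqrt{\frac{T\log(d+1)}{\alpha n}}\Big\}.\tag{3}$$
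*Moreover, some adversary makes the total variation distance between the laws of $\Phi(\mathsf R)$ and $\Phi(\mathsf R\cup\mathsf A)$ at least one quarter of the right side.*

The last statement shows that (2) is also optimal for the DiSI parameter itself, which compares only the output laws.

**Corollary 2.4 (Coordinate-wise operators).** *Let $T=1$, $\mathcal X=[-1,1]^d$ and $g_1(x)=x$, with $\alpha,n,c$ as in Theorem 2.3. Suppose $\Phi$ is $\alpha$-accurate on every input and computes each output coordinate from the multiset of votes in that coordinate alone. Then $\sup_{\mathcal D}\Delta_c(\Phi,\mathcal D)=\Omega(\min\{1,cd/\sqrt{\alpha n}\})$.*

For the next statement, let $\Psi_{\rm TMV}$ be the trajectory obtained by applying $\Phi_{\rm TMV}$ to every coordinate in every iteration. It uses $m\ge2$ bins and threshold $\bar\tau|\mathsf X|$, where $\bar\tau>0$. Thus it returns the leading bin if the top-two mass gap is at least $\bar\tau$, and abstains otherwise. It depends only on vote frequencies, so $\Psi_{\rm TMV}(\mathcal D)$ is defined.

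**Proposition 2.5 (Keeping the exponential rate).** *There is an operator $\Phi_\star'$ that on each input returns either the output of $\Psi_{\rm TMV}$ or an $\alpha$-accurate trajectory. It satisfies (2), with $n_\star$ enlarged by a factor polylogarithmic in $m$. If, for some $\beta>0$, every coordinate along the trajectory $\Psi_{\rm TMV}(\mathcal D)$ satisfies*
$$|p_{(1)}-p_{(2)}-\bar\tau|\ge\beta+\alpha+2c/n,$$
*then also $\Delta_c(\Phi_\star',\mathcal D)\le dTm\,e^{-\beta^2n/2}$.*

This requires a gap larger by $\alpha+c/n$ than (1) does, but it needs no separation between the leading masses.

## 3 A Gap-Free Consistency-Robust Operator

**Standing notation.** Sources will be encoded in $Z=\{0,\dots,2^\ell-1\}$, where $\ell=2^h-1$ and $h\ge1$. Let $\mathcal P$ be the set of distributions on $Z$, and let $P_{\mathsf R}$ be the empirical distribution. Put
$$F_P(x)=P(\{z<x\})\quad(x=0,\dots,2^\ell),\qquad \mathrm{Kol}(P,Q)=\max_x|F_P(x)-F_Q(x)|\le\mathsf{TV}(P,Q).$$

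A map $H$ on $\mathcal P$ is *$c$-stable at $\mathsf R$* if it is constant on $\{P:\mathsf{TV}(P,P_{\mathsf R})\le c/n\}$. This ball contains the result of any $c$ additions, deletions or replacements. For fixed $\mathcal D$ and $n$, define
$$\rho(H)=\sup_{c\ge1}\frac1c\Pr[H\text{ is not }c\text{-stable at }\mathsf R].$$

A *score* is a function on $\mathcal P$ that is 1-Lipschitz in $\mathsf{TV}$. A *margin* of $H$ in a given metric is a 1-Lipschitz function $\mu\ge0$ such that $H$ is constant on the open ball of radius $\mu(P)$ about each $P$.

Suppose $H$ is computed by a finite decision tree whose tests compare 1-Lipschitz functions with constants. The *slack* of a test is the absolute difference between its two sides. The least slack among the executed tests is then a margin. Indeed, two inputs either follow the same path, or part at a test whose slack on each input is at most their distance.

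**Intuition and roadmap.** Among $(d+1)^T$ ways of rounding a trajectory, one always has a large margin. The task is to select such a rounding consistently. Section 3.1 perturbs the margins with the empirical masses of several disjoint sets. If these sets have enough mass, their sampling fluctuations make near-ties unlikely. Section 3.2 finds the sets, or else finds an approximation of the whole distribution. Section 3.3 combines the two steps, and Section 3.4 gives the tool for the lower bound. All proofs are in Appendix B.

### 3.1 A Perturbed Maximum and Its Borderline Event

A *frame of order $K$* is a tuple $(B_1,B_1',\dots,B_K,B_K')$ of disjoint subsets of $Z$. Fix a code $\Sigma\subseteq\{0,1\}^K$ with minimum distance at least $K/4$ and $|\Sigma|\ge e^{K/8}$. The greedy Gilbert–Varshamov construction gives one, by Hoeffding's bound on the volume of a Hamming ball.

For $\omega>0$, let $\psi(x)=\operatorname{dist}(x,2\omega\mathbb Z)$. Given a frame and scores $(\phi_\sigma)_{\sigma\in\Sigma}$, the *perturbed maximum* is the first codeword that maximizes
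$$f_\sigma(P)=\phi_\sigma(P)+4\sum_{k=1}^K\sigma_k\,\psi(P(B_k')).\tag{4}$$
Its score is within $4K\omega$ of the largest score. The next lemma allows the frame and the scores to be chosen from the same sample.

**Lemma 3.1 (Consistency of the perturbed maximum).** *Let $H$ be a map on $\mathcal P$ with finitely many values. Some values are called active, and each active value specifies a frame of order $K$ and scores $(\phi_\sigma)$. Let $H^+$ output $H$ and, if that value is active, the corresponding perturbed maximum.*

*Let $\mathcal L$ be a fixed family of at most $e^{200K}$ frames, all of whose sets have $\mathcal D$-mass at least $\gamma\in(0,1]$. Suppose that on an event $G$ of probability at least $1-1/n$, whenever $H(P_{\mathsf R})$ is active, its frame lies in $\mathcal L$ and satisfies $P_{\mathsf R}(B_k)\ge\mathcal D(B_k)/2$ for all $k$. If $n\ge\max\{\gamma^{-1},\omega^{-2}\}$, then*
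$$\rho(H^+)\le C\big(\rho(H)+(\gamma n)^{-1/2}\big).$$

### 3.2 Finding a Frame without Knowing $\mathcal D$

A useful frame need not exist, since $\mathcal D$ may be concentrated on a few atoms. In that case we approximate the distribution.

**Lemma 3.2 (Quantile sketches).** *Let $K\ge2$ and $\varepsilon\in(0,1]$, and put*
$$I=\lceil8K/\varepsilon\rceil,\qquad\gamma=\frac1{20I},\qquad S=120K,\qquad\zeta=\frac{\gamma}{4hS}.$$
*There are maps $\mathrm{Sk}_1,\dots,\mathrm{Sk}_S$ on $\mathcal P$ with finitely many values, and margins $\mu_1,\dots,\mu_S$ for them in the metric $\mathrm{Kol}$, such that:*

*(a) $\mathrm{Sk}_s(P)$ is either a distribution $\widetilde P$ with $\mathsf{TV}(P,\widetilde P)\le\varepsilon$, or a frame of order $K$ whose sets are intervals of $P$-mass at least $6\gamma$.*

*(b) $\max_s\mu_s(P)\ge\zeta$ for every $P$.*

*(c) For every $\mathcal D$ and $s$, there are at most $117K$ triples $(x,u,t)$, with $u\pm t\in[3\gamma,1-3\gamma]$, such that the signs of $|F_P(x)-u|-t$ determine $\mathrm{Sk}_s(P)$ on the ball $\mathrm{Kol}(P,\mathcal D)<\zeta$.*

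### 3.3 From One Selection to the Trained Model

Part (c) makes a sketch of constant order consistent on its own. A frame of order $K$ can then select, through Lemma 3.1, a sketch of order $K^2$ with a large margin. Repeating this step gives a general selection theorem.

**Theorem 3.3 (Consistent selection).** *Let $\phi_1,\dots,\phi_M$ be scores, let $\varepsilon,\delta\in(0,1]$, and put $K=\max\{2,\lceil\log M\rceil\}$. There is a map $\mathrm{Sel}$ on $\mathcal P$ that returns either a distribution $\widetilde P$ with $\mathsf{TV}(P,\widetilde P)\le\varepsilon$, or an index $s$ with $\phi_s(P)\ge\max_{s'}\phi_{s'}(P)-\delta$. For every $\mathcal D$,*
$$\rho(\mathrm{Sel})\le C\sqrt{\frac K{\varepsilon n}}\qquad\text{whenever }n\ge\Lambda^2\log\Lambda,\quad\Lambda=C\Big(\frac K\delta+\frac{hK^3}\varepsilon\Big).$$

To obtain Theorem 2.2, we encode a source by its rounded votes at every reachable history. The number of such tables is doubly exponential in $dT$. The sample requirement remains polynomial because it depends on $Z$ only through $h\approx\log_2\log_2|Z|$.

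### 3.4 Why No Operator Does Better

A fixed-point argument gives a distribution under which an accurate operator spreads its output over $(d+1)^T$ classes. The samples whose class cannot be changed form well-separated sets of small measure. The following lemma shows that such sets must leave much of the space uncovered. Write $N_r(S)$ for the Hamming neighborhood of $S$ of radius $r$.

**Lemma 3.4 (Expansion under one replacement).** *Let $\mathcal D$ be a distribution on a finite set, with an atom of mass at least $1-\epsilon\ge1/2$. Let $\mu=\mathcal D^n(S)\in(0,3/4]$. If $0<\lambda\le1/100$ and $\epsilon n\lambda^2\le\frac14\log(1/\mu)$, then*
$$\mathcal D^n(N_1(S))\ge(1+\lambda/100)\,\mu.$$

## 4 Limitations and Future Work

These results determine a rate. The constant $C$ is very large and $n_\star$ is not optimized, so they give no certificate for the ten-source experiments of Anonymous (2026). Without gaps, the tolerated contamination is of order $\sqrt n$, which Theorem 2.3 shows to be unavoidable for deterministic operators.

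*Efficient composition.* For $T>1$, the operator examines alternative histories and takes exponential time. If the benign votes are i.i.d. conditionally on each history, one can instead use the polynomial-time $T=1$ operator in every iteration. A union bound over iterations then gives $O(cT\sqrt{\log(d+1)/(\alpha n)})$. We do not know whether $\sqrt T$ is attainable efficiently.

*Structured losses.* The lower bound concerns the full trajectory and, for $T>1$, uses discontinuous vote maps. Smooth losses, or agreement of only the final weights, may allow smaller rates. The lower bound does not cover $c=1$.

## A Additional Related Work and Comparison

**Other stability notions.** Iverson et al. (2026) study how far an adaptive adversary can move an estimator that has optimal statistical error. We allow a fixed error $\alpha$ and bound the probability that the output can move at all. Liu et al. (2018) study the noiseless privacy of voting rules, where the distinguished vote is not chosen after seeing the others.

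Banihashem et al. (2026) give nearly optimal non-adaptive composition for replicable algorithms, using shared coins. They also show that naive composition is optimal in an online game where each round may bring a new distribution. This does not conflict with Theorem 2.2, whose protocol is known in advance and whose sources persist. Our lower bound does not apply to algorithms with coins hidden from the adversary.

**Origins of the techniques.**

- Distance to instability is used in propose-test-release (Dwork & Lei, 2009). Selection by Lipschitz scores, and the Gibbs weights in our analysis, follow the exponential mechanism (McSherry & Talwar, 2007).
- The $\sqrt{\log M}$ boundary size for $M$ linear constraints is due to Nazarov (2003) in Gaussian space and Kane (2014) on the cube. Lemma 3.1 is an analogue for nonlinear scores and data-dependent sets.
- Using $d+1$ shifts per adaptive step comes from Hoza & Klivans (2018), who build on Saks & Zhou (1999).
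- Searching over prefix lengths follows private and replicable median algorithms (Beimel et al., 2013; Impagliazzo et al., 2022).
- Topological arguments that force an output to spread appear in Chase et al. (2023), who also use the Poincaré–Miranda theorem, and in Dixon et al. (2023).
- Lemma 3.4 is an isoperimetric inequality of a known type (Bobkov & Götze, 1999). We prove the one-sided form we need by online tampering (Cleve & Impagliazzo, 1993; Etesami et al., 2020).

## B Proofs

### B.1 Proof of Lemma 3.1

Fix $c\ge1$. The sets $B_k'$ are disjoint, so each $f_\sigma$ is 9-Lipschitz in $\mathsf{TV}$. Let $\mathcal B$ be the *borderline event* that $H(P_{\mathsf R})$ is active and the two largest values $f_\sigma(P_{\mathsf R})$ differ by at most $18c/n$. Outside $\mathcal B$, $c$-stability of $H$ implies $c$-stability of $H^+$.

Let $\mathcal S$ be the event that $H$ is 1-stable at $\mathsf R$. Then
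$$\Pr[H^+\text{ is not }c\text{-stable}]\le c\rho(H)+1/n+\Pr[\mathcal B\cap G\cap\mathcal S].\tag{5}$$
We construct bounded potentials that increase on $\mathcal B$ when a sample point moves from $B_k$ to $B_k'$. We then show that such a move barely changes their expectations.

**Potentials.** Fix an active value $y$, with its frame and scores. Define
$$\pi_P(\sigma)\propto\exp\Big(\frac{nf_\sigma(P)}{18c}\Big),\qquad p_k(P)=\pi_P(\sigma_k=1),\qquad\iota_k(P)=\frac{p_k(1-p_k)}{10c}.$$
If the two largest values $f_\sigma(P)$ are within $18c/n$, then $\max_\sigma\pi_P(\sigma)\le e/(1+e)<3/4$. Two independent draws from $\pi_P$ then differ with probability at least $1/4$. Their expected Hamming distance, $\sum_k2p_k(1-p_k)$, is therefore at least $K/16$. Hence
$$\frac1K\sum_k\iota_k(P_{\mathsf R})\ge\frac1{320c}\qquad\text{on }\mathcal B\cap\{H(P_{\mathsf R})=y\}.\tag{6}$$

Let $\bar p_k=p_k$ if $\lfloor P(B_k')/\omega\rfloor$ is even, and $\bar p_k=1-p_k$ otherwise. Put
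$$V_k(P)=\bar p_k(P)+2-2\operatorname{frac}\big(P(B_k')/\omega\big)\in[0,3].$$
We claim that if $P'$ is obtained from $P$ by moving mass $1/n$ from $B_k$ to $B_k'$, then
$$V_k(P')\ge V_k(P)+\iota_k(P)-\frac2{n\omega}.\tag{7}$$

If the floor increases, the fractional part drops by at least $1-1/(n\omega)$, while $\bar p_k$ drops by at most 1. This gives (7), because $\iota_k\le1$.

Otherwise the fractional part rises by $1/(n\omega)$. The exponent of each $\sigma$ changes by $(\pm4\sigma_k+\xi_\sigma)/(18c)$, where $|\xi_\sigma|\le1$ and the sign is positive exactly when the floor is even. Each codeword counted by $\bar p_k$ thus gains at least $t=1/(9c)$ relative to each codeword not counted. The odds of $\bar p_k$ are multiplied by at least $1+t$. So $\bar p_k$ rises by at least $t\,p_k(1-p_k)/(1+t)\ge\iota_k$, which proves (7).

**Exchanging one sample point.** Fix $k$ and an active $y$ whose frame lies in $\mathcal L$. Put
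$$W(P)=\mathbf 1\{H(P)=y\}V_k(P),\qquad b_k=\frac{P_{\mathsf R}(B_k)}{\mathcal D(B_k)},\qquad b_k'=\frac{P_{\mathsf R}(B_k')}{\mathcal D(B_k')}.$$
Let $\mathsf R^{(i)}$ be $\mathsf R$ with $r_i$ replaced by an independent draw from $\mathcal D(\cdot\mid B_k')$. It is independent of $r_i$, and has the law of $\mathsf R$ conditioned on $r_i\in B_k'$. Therefore
$$\mathbb E[b_k'W(P_{\mathsf R})]=\mathbb E\Big[\frac1{n\mathcal D(B_k)}\sum_{i:\,r_i\in B_k}W(P_{\mathsf R^{(i)}})\Big].$$
On $\mathcal S\cap\{H(P_{\mathsf R})=y\}$, the replacement leaves $H$ unchanged, and we apply (7). Elsewhere we use $W\ge0$. Write $\mathbf 1_y=\mathbf 1\{H(P_{\mathsf R})=y\}$ and evaluate all functions at $P_{\mathsf R}$. We obtain
$$\mathbb E[\mathbf 1_yb_k'V_k]\ge\mathbb E\Big[\mathbf 1_y\mathbf 1_{\mathcal S}\,b_k\Big(V_k+\iota_k-\frac2{n\omega}\Big)\Big],$$
and hence
$$\mathbb E[\mathbf 1_y\mathbf 1_{\mathcal S}\,b_k\iota_k]\le\mathbb E\Big[\mathbf 1_y\Big(3|b_k'-b_k|+3b_k\mathbf 1_{\mathcal S^c}+\frac{2b_k}{n\omega}\Big)\Big].\tag{8}$$

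Let $Y$ be the maximum of $\frac1K\sum_k(|b_k-1|+|b_k'-1|)$ over the frames in $\mathcal L$, with $Y=0$ if $\mathcal L$ is empty. Average (8) over $k$ and sum over $y$, noting that the events $\{H(P_{\mathsf R})=y\}$ are disjoint. On the left use (6), and $b_k\ge1/2$ on $G$. On the right use $\frac1K\sum_kb_k\le1+Y$ and $n\omega\ge\sqrt n$. This gives
$$\frac{\Pr[\mathcal B\cap G\cap\mathcal S]}{640c}\le8\,\mathbb EY+3\rho(H)+\frac2{\sqrt n}.\tag{9}$$

**Bounding $Y$.** The variable $nKY$ is the maximum of $\sum_i(\chi(r_i)-\mathbb E\chi)$ over at most $4^K|\mathcal L|\le e^{202K}$ functions. These have the form $\chi=\sum_B\pm\mathbf 1_B/\mathcal D(B)$, with $B$ ranging over a frame. Each satisfies $|\chi|\le1/\gamma$ and $\mathbb E\chi^2\le2K/\gamma$.

Take $\lambda=\sqrt{\gamma/n}\le\gamma$. Since $e^x\le1+x+x^2$ for $|x|\le1$, each sum has log-moment generating function at most $n\lambda^2\mathbb E\chi^2\le2K$ at $\lambda$. Jensen's inequality gives $\lambda nK\,\mathbb EY\le204K$, that is, $\mathbb EY\le204/\sqrt{\gamma n}$. Substituting into (9) and (5) proves the lemma. ∎

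### B.2 Proof of Lemma 3.2

**Construction.** Divide $[0,1]$ into $I$ *windows* of width $20\gamma$. For a window with center $u$ and for $0\le j\le\ell$, put
$$\nu_j(P)=\min\{|F_P(x)-u|:\ x\text{ is a multiple of }2^{\ell-j}\}.$$
This function is 1-Lipschitz in $\mathrm{Kol}$ and nonincreasing in $j$, and $\nu_0\ge10\gamma$. Define the tolerances
$$\theta_{e,s}=\gamma+2\zeta\big((e-1)S+s\big)\in(\gamma,\tfrac32\gamma],\qquad1\le e\le h,\quad1\le s\le S.$$
The map $\mathrm{Sk}_s$ answers a window in three steps.

1. Start with $\mathrm{lo}=0$ and $\mathrm{hi}=2^h=\ell+1$. In round $e=1,\dots,h$, let $j=(\mathrm{lo}+\mathrm{hi})/2$. If $|\nu_j-4\gamma|\le\theta_{e,s}$, stop with this $j$. Otherwise set $\mathrm{lo}=j$ if $\nu_j>4\gamma$, and $\mathrm{hi}=j$ if not. If no round stops, take $j=\mathrm{lo}$.
2. Compare $F_P$ with $u$ at multiples of $2^{\ell-j}$ to find consecutive multiples $a<b$ with $F_P(a)<u<F_P(b)$.
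3. Try $x=a$, then $x=b$, and then $x=(a+b)/2$ if $j<\ell$. Answer *cut $x$* for the first point with $|F_P(x)-u|\le5\gamma+\theta_{1,s}$. If there is none, answer *atom $a$*.

Step 1 ends with $\nu_j\ge2\gamma$, so Step 2 is well defined. If $j<\ell$, it also ends with $\nu_{j+1}\le6\gamma$. This minimum is attained at one of the three points in Step 3, so the answer is then a cut. Consequently,
$$\text{cut }x:\ \ |F_P(x)-u|\le7\gamma;\qquad\text{atom }a:\ \ F_P(a)<u-6\gamma,\ \ F_P(a+1)>u+6\gamma.\tag{10}$$

Scan the windows from left to right, grouping consecutive equal answers into *runs*. Stop as soon as run number $4K+1$ begins.

- If this happens, represent the runs by points $x_0,\dots,x_{4K}$, using $x$ for cut $x$ and $a+1$ for atom $a$. Output the $2K$ intervals $[x_{2i},x_{2i+2})$.
- Otherwise output the distribution $\widetilde P$ in which each window gives mass $1/I$ to its atom, or to $0$ if its answer is a cut.

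Let $\mu_s$ be the least slack among the executed tests.

**Flat windows.** Fix $\mathcal D$, and let $P$ range over the ball $\mathrm{Kol}(P,\mathcal D)<\zeta$. Call a window *flat* if it lies inside $[F_{\mathcal D}(a),F_{\mathcal D}(a+1)]$ for some $a$. By (10), such a window answers atom $a$ for every $P$ in the ball and every $s$.

Different windows cannot answer the same cut. If three consecutive windows answer the same atom, (10) shows that the middle one is flat. Each run therefore contains at most two non-flat windows. It follows that every scanned non-flat window is among the first $8K+1$ non-flat windows.

**Proof of (a).** Take $\mathcal D=P$. If there are at most $4K$ runs, there are at most $8K$ non-flat windows. Each flat window contributes mass $1/I$ to the same atom under $P$ and under $\widetilde P$. Hence $\mathsf{TV}(P,\widetilde P)\le8K/I\le\varepsilon$.

Otherwise, apply (10) to the adjacent windows at which run $i$ ends and run $i+1$ begins.

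- If both answers are cuts, then $P([x_i,x_{i+1}))\ge20\gamma-14\gamma=6\gamma$.
- If the second answer is atom $a$, then $x_i\le a$. So $[x_i,x_{i+1})$ contains an atom of mass at least $12\gamma$.
- If an atom is followed by a cut, then $x_i\le x_{i+1}$.

The third case cannot occur twice in succession. Thus the output intervals are disjoint, and each has mass at least $6\gamma$.

**Proof of (c).** Fix a window. Let $j_1,\dots,j_h$ be the indices probed by Step 1 on $\mathcal D$ when stopping is disabled. For every $P$ in the ball and every $s$, Step 1 follows this sequence until it stops. This is because continuing requires $|\nu_j(P)-4\gamma|>\gamma>\zeta$.

Put $w_e=|\nu_{j_e}(\mathcal D)-4\gamma|$, and call round $e$ *critical* if
$$\theta_{e,1}-\zeta<w_e<\theta_{e,S}+\zeta.$$
These ranges are disjoint and increase with $e$. Among rounds in which $\nu_{j_e}(\mathcal D)$ lies on the same side of $4\gamma$, the value $w_e$ is nonincreasing, by monotonicity of $\nu_j$. So at most two rounds are critical. In every other round, the decision to stop is the same for all $P$ and $s$. Step 1 therefore returns at most three different indices as $P$ and $s$ vary.

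In a critical round, $\nu_{j_e}(\mathcal D)\ge2\gamma$. The consecutive multiples $a,b$ of $2^{\ell-j_e}$ that surround $u$ are thus the same throughout the ball, and
$$\nu_{j_e}(P)=\min\{|F_P(a)-u|,\,|F_P(b)-u|\}.$$
The side of $4\gamma$ on which this value lies is also fixed. So the round is decided by two comparisons, both with $t_s=4\gamma+\theta_{e,s}$ or both with $t_s=4\gamma-\theta_{e,s}$.

For each of the at most three returned indices, $\nu_j\ge2\gamma$ at some point of the ball. Step 2 therefore gives the same pair throughout the ball, and Step 3 makes at most three comparisons with $t_s=5\gamma+\theta_{1,s}$.

The answer of the window is thus determined by at most 13 signs of the form $|F_P(x)-u|-t_s$. In each, $x$ is independent of $P$ and $s$, and $t_1,\dots,t_S\in[2\gamma,7\gamma]$ are spaced $2\zeta$ apart. The first $8K+1$ non-flat windows contribute at most $13(8K+1)\le117K$ comparisons. Since $u\in[10\gamma,1-10\gamma]$, this proves (c).

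**Proof of (b).** Take $\mathcal D=P$. Each of these comparisons has slack below $\zeta$ for at most one $s$. Since $S>117K$, some $s$ gives all of them slack at least $\zeta$.

The remaining tests also have slack at least $\zeta$. For stopping tests in non-critical rounds, this is the definition of a critical round. Direction tests, the tests of Step 2, and all tests in flat windows have slack at least $\gamma$. Hence $\mu_s(P)\ge\zeta$. ∎

### B.3 Proof of Theorem 3.3

Define orders $2=K_0<\dots<K_J=K$ by $K_{j-1}=\lceil\sqrt{K_j}\rceil$. Then $J\le1+\log_2\log_2K$. *Level $j$* uses Lemma 3.2 with order $K_j$, and has parameters $\gamma_j\ge\varepsilon/(180K_j)$ and $\zeta_j\ge\zeta_J$. Set
$$\delta_*=\min\{\delta,\zeta_J\},\qquad\omega=\frac{\delta_*}{256K},\qquad G=\{\mathrm{Kol}(P_{\mathsf R},\mathcal D)<\delta_*/2\}.$$
The hypothesis on $n$ gives $n\ge\omega^{-2}\log(1/\omega)$. The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr[\mathrm{Kol}(P_{\mathsf R},\mathcal D)\ge t]\le2e^{-2nt^2}$ (Massart, 1990). It gives $\Pr[G^c]\le1/n$.

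**Choosing with a frame.** A frame of order $K_j$ can choose among up to $e^{4K_j}$ scored options as follows. Fix a surjection from $\Sigma^{32}$ onto the options, where $\Sigma$ is the code of length $K_j$. Choose the 32 codewords one at a time by the perturbed maximum. The score of a candidate codeword is the largest score of an option compatible with it and with the earlier codewords. This function is again 1-Lipschitz. The total loss in score is at most $32\cdot4K\omega=\delta_*/2$.

**The map $\mathrm{Sel}$.** If any sketch below outputs a distribution, return that distribution immediately.

1. Run $\mathrm{Sk}_1$ at level 0.
2. For $j=1,\dots,J$, use the frame from level $j-1$ to choose a level-$j$ sketch, with the margins $\mu_s$ as scores. Run that sketch.
3. Use the frame from level $J$ to choose among $\phi_1,\dots,\phi_M$, and return the chosen index.

The choices are possible because $120K_j\le120K_{j-1}^2\le e^{4K_{j-1}}$ and $M\le e^K$. The output has the required accuracy. Let $H_j$ be the record of all choices and outputs through level $j$, and let $H_{J+1}$ be the complete record. A record stays unchanged after a distribution is returned.

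If $c/n\ge\delta_*/2$, then $c/\sqrt n\ge1$. Such values of $c$ contribute at most $1/\sqrt n$ to any $\rho(\cdot)$. In the direct estimates below we therefore assume $c/n<\delta_*/2$.

**Level 0.** Suppose that $G$ holds and $H_0$ is not $c$-stable. By Lemma 3.2(c), for one of at most 234 fixed triples, $F_{P_{\mathsf R}}(x)$ is within $c/n$ of $u+t$ or $u-t$. This forces $F_{\mathcal D}(x)\in[2\gamma_0,1-2\gamma_0]$.

The count $nF_{P_{\mathsf R}}(x)$ is binomial, and every point mass of $\mathrm{Bin}(n,p)$ is at most $C/\sqrt{np(1-p)}$. A union bound gives $\rho(H_0)\le C/\sqrt{\varepsilon n}$.

**The hypotheses of Lemma 3.1.** At level 0, let $\mathcal L$ consist of the frames output on the ball $\mathrm{Kol}(P,\mathcal D)<\delta_*/2$. By Lemma 3.2(c), there are at most $3^{234}\le e^{200K_0}$ of them. Their intervals have $\mathcal D$-mass at least $6\gamma_0-\delta_*\ge\gamma_0$.

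At level $j\ge1$, the chosen sketch has margin at least $\zeta_j-\delta_*/2\ge\delta_*/2$ at $P_{\mathsf R}$. On $G$, it therefore has the same output at $P_{\mathsf R}$ and at $\mathcal D$. Let $\mathcal L$ consist of the at most $120K_j$ frames that the level-$j$ sketches output at $\mathcal D$. Their intervals have $\mathcal D$-mass at least $6\gamma_j$.

In both cases, on $G$, each output interval $B$ satisfies $P_{\mathsf R}(B)\ge6\gamma_j$ and $\mathcal D(B)\le P_{\mathsf R}(B)+\delta_*\le2P_{\mathsf R}(B)$. Also $\gamma_j\ge\omega$, so $n\ge1/\gamma_j$. Thus Lemma 3.1 applies to each of the 32 choices made with this frame.

**Recursion.** Running the chosen sketch preserves $c$-stability when $c/n<\delta_*/2$, because of its margin. Applying Lemma 3.1 thirty-two times therefore gives an absolute constant $C_1\ge1$ with
$$\rho(H_{j+1})\le C_1\Big(\rho(H_j)+\sqrt{\frac{K_j}{\varepsilon n}}\Big),\qquad0\le j\le J.$$
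Hence
$$\rho(\mathrm{Sel})\le\rho(H_{J+1})\le\frac C{\sqrt{\varepsilon n}}\sum_{j=0}^JC_1^{J+1-j}\sqrt{K_j}.$$
The last term of the sum is $C_1\sqrt K$. The others total at most $JC_1^{J+1}\lceil\sqrt K\rceil^{1/2}$. This is $O(\sqrt K)$, since $JC_1^J$ is polylogarithmic in $K$. ∎

### B.4 Proof of Theorem 2.2

**Encoding.** Put $q=\alpha/2$, and define the grids $\Gamma_s=q(\mathbb Z+s/(d+1))$ for $s=0,\dots,d$. Let
$$\mathcal V=\bigcup_{s=0}^d\big(\Gamma_s\cap[-1-q,1]\big)^d,\qquad\text{so that}\quad|\mathcal V|\le(12/\alpha)^d.$$
Let $\hat g_t$ be $g_t$ rounded toward zero to multiples of $\alpha/4$. Encode each source by the table of its values $\hat g_t$ at all histories in $\mathcal V^{t-1}$, for $t\le T$.

A table has at most $dT|\mathcal V|^{T-1}$ entries, and each entry takes at most $9/\alpha$ values. The tables therefore embed in $Z$ with $h=O(dT\log(2/\alpha))$. Give the unused elements of $Z$ all-zero tables. From now on, identify sources and distributions with their encodings.

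**Candidate trajectories.** For $\mathbf s\in\{0,\dots,d\}^T$, define $\Psi_{\mathbf s}(P)=(v_1,\dots,v_T)$ by rounding each coordinate of $\mathbb E_P\,\hat g_t(v_1,\dots,v_{t-1};\cdot)$ down to $\Gamma_{s_t}$.

Put $\delta=\alpha/(16(d+1))$. Let $\phi_{\mathbf s}(P)$ be half the least distance from any of these $dT$ means to its grid, truncated above at $2\delta$. Each mean is 2-Lipschitz in $\mathsf{TV}$ for a fixed history. By the decision-tree observation in Section 3, $\phi_{\mathbf s}$ is a margin of $\Psi_{\mathbf s}$.

A real number lies at distance less than $q/(2(d+1))$ from at most one of the $d+1$ grids. In each iteration, some grid is therefore at least this far from all $d$ means. Choosing $s_1,\dots,s_T$ in order shows that $\max_{\mathbf s}\phi_{\mathbf s}(P)=2\delta$ for every $P$.

**The operator.** Apply Theorem 3.3 to these $(d+1)^T$ scores, with $\varepsilon=\alpha/8$. Define
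$$\Phi_\star(\mathsf X)=\begin{cases}\Psi_{\mathbf s}(P_{\mathsf X})&\text{if }\mathrm{Sel}(P_{\mathsf X})=\mathbf s,\\ \Psi_{\mathbf 0}(\widetilde P)&\text{if }\mathrm{Sel}(P_{\mathsf X})=\widetilde P.\end{cases}$$
Rounding the votes costs $\alpha/4$, rounding the means costs $\alpha/2$, and using $\widetilde P$ costs at most $2\varepsilon=\alpha/4$. So $\Phi_\star$ is $\alpha$-accurate on every input.

A selected index has margin at least $\delta$. Thus, if $c/n<\delta$ and $\mathrm{Sel}$ is $c$-stable, the output is $c$-stable. Theorem 3.3 now gives (2). Its sample requirement has $K=O(T\log(d+1))$ and $\Lambda=\widetilde O(dT^4/\alpha)$, which gives $n_\star$. If $c/n\ge\delta$, then $c\ge\sqrt n$ and (2) is trivial.

**Running time for $T=1$.** Taking the least possible $h$ gives $\ell=O(d\log(2/\alpha))$, and $K=O(\log(d+1))$. The codes and the sets $\Sigma^{32}$ can be enumerated in time $2^{O(K)}=\mathrm{poly}(d)$. Each $\nu_j$, and Step 2 of each sketch, is computed by binary search on the empirical distribution function. There are polynomially many windows and sketches. ∎

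### B.5 Proof of Proposition 2.5

Extend each table with the source's binned votes at the at most $T(m+1)^{dT}$ histories of $\Psi=\Psi_{\rm TMV}$. Now $h=O(dT\log(2m/\alpha))$. Add $\Psi$ as one more candidate, with the margin
$$\phi_*(P)=\inf\{\mathsf{TV}(P,P'):\Psi(P')\ne\Psi(P)\},$$
where the empty infimum is 1.

Define $\Phi_\star'$ as in B.4, with one change. If $\mathrm{Sel}$ returns $\widetilde P$ with $\phi_*(\widetilde P)>\alpha/8$, output $\Psi(\widetilde P)$, which then equals $\Psi(P)$. The proof of (2) is unchanged.

If $\phi_*(P)\ge\alpha/2$, the output is $\Psi(P)$. Indeed, all other scores are at most $2\delta<\alpha/2-\delta$, and any returned $\widetilde P$ has $\phi_*(\widetilde P)\ge3\alpha/8$.

Now fix a coordinate and an iteration on the deterministic trajectory $\Psi(\mathcal D)$, and put $g=p_{(1)}-p_{(2)}$. By Hoeffding's inequality, an empirical difference of two bin masses deviates by at least $\beta$ in a given direction with probability at most $e^{-\beta^2n/2}$. So, except with probability $me^{-\beta^2n/2}$, the following holds.

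- If $g>\bar\tau$, bin $(1)$ leads every other bin by more than $g-\beta$.
- If $g<\bar\tau$, every bin leads its rival by less than $g+\beta$. Here the rival of bin $(1)$ is bin $(2)$, and the rival of every other bin is bin $(1)$.

On the open ball of radius $\alpha/2+c/n$ about $P_{\mathsf R}$, these differences move by less than $\alpha+2c/n$. The decision throughout that ball is therefore the population decision.

A union bound and induction on $t$ show that $\Psi\equiv\Psi(\mathcal D)$ on the ball, except with probability $dTme^{-\beta^2n/2}$. In that case every $\mathsf X=\mathsf R\cup\mathsf A$ with $|\mathsf A|\le c$ has $\phi_*(P_{\mathsf X})\ge\alpha/2$, and so $\Phi_\star'(\mathsf X)=\Psi(\mathcal D)$. ∎

### B.6 Proof of Lemma 3.4

Let $z_0$ be the heavy atom, and put $M_i=\Pr[\mathsf R\in S\mid r_1,\dots,r_i]$. When $M_{i-1}>0$, let $L_i(z)$ be the value of $M_i/M_{i-1}$ for $r_i=z$, and define
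$$e_i(z)=\max L_i-L_i(z),\qquad a_i=\mathbb E_{z\sim\mathcal D}\big[e_i(z)\mathbf 1\{e_i(z)>\lambda\}\big].$$
Set $e_i=a_i=0$ when $M_{i-1}=0$. These quantities depend only on $r_1,\dots,r_{i-1}$. Under $Q=\mathcal D^n(\cdot\mid S)$, the conditional law of $r_i$ has density $L_i$ with respect to $\mathcal D$.

Let $\tau_1$ be the first $i$ with $e_i(r_i)>\lambda$, or $\infty$ if there is none. If $\tau_1\le n$, replace $r_{\tau_1}$ by a maximizer of $L_{\tau_1}$. The edited sequence lies in $S$ only if $\mathsf R\in N_1(S)$. By optional stopping, the probability that it lies in $S$ is
$$\mu+\sum_{i=1}^n\mathbb E\big[\mathbf 1\{\tau_1\ge i\}M_{i-1}a_i\big]=\mu(1+A),\qquad A=\mathbb E_Q\sum_{i\le\min(\tau_1,n)}a_i.$$
It suffices to show that $A\ge\lambda/100$. Suppose otherwise.

Let $\tau_2$ be the first $i$ with $a_1+\dots+a_i>\lambda/2$, or $\infty$ if there is none. For $i<\tau_2$,
$$\max L_i=1+\mathbb E_{\mathcal D}e_i\le1+\lambda+a_i\le2.$$
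The conditional $Q$-probability that $e_i(r_i)>\lambda$ is then at most $2a_i/\lambda$. Hence $Q(\tau_1<\tau_2\le n)\le2A/\lambda$. Markov's inequality gives $Q(\tau_2\le\min(\tau_1,n))\le2A/\lambda$. Together, these show that $Q(\tau_2>n)\ge0.96$.

For $i<\tau_2$ we also have $e_i(z_0)\le\lambda$, since otherwise $a_i>\lambda/2$. Splitting according to whether $e_i(z)\le\lambda$, and using $e_i\le2$, gives
$$\operatorname{Var}_{\mathcal D}L_i\le\mathbb E_{\mathcal D}\big(e_i(z)-e_i(z_0)\big)^2\le\epsilon\lambda^2+2a_i.$$
The conditional $Q$-mean of $M_i/M_{i-1}$ is $1+\operatorname{Var}_{\mathcal D}L_i$. The event $\{\tau_2>i\}$ is determined by $r_1,\dots,r_{i-1}$. It follows that
$$\mathbf 1\{\tau_2>i\}\,M_i\exp\Big(-i\epsilon\lambda^2-2\sum_{k\le i}a_k\Big)$$
is a $Q$-supermartingale starting at $\mu$. Since $M_n=1$ almost surely under $Q$,
$$\mu\ge0.96\,e^{-\epsilon n\lambda^2-\lambda}\ge0.95\,\mu^{1/4}.$$
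This contradicts $\mu\le3/4$. ∎

### B.7 Proofs of Theorem 2.3 and Corollary 2.4

**The protocol.** Consider the tree of words over $\{0,\dots,d\}$ of length at most $T$. It has $L=(d+1)^T$ leaves. A source is either *idle*, in which case it always votes zero, or a table with one vector $z_u\in\{0,1\}^d$ for each internal node $u$.

Decode an update $v$ as the least $j$ with $v[j]>2\alpha$, or as $0$ if there is none. In iteration $t$, a non-idle source votes $z_u$, where $u$ is the decoded word of $v_1,\dots,v_{t-1}$. Each trajectory decodes to a leaf.

For $x=(x_{u,j})$ in the unit cube, define $\mathcal D_x$ as follows. A source is idle with probability $1-4\alpha$. Otherwise its table consists of independent bits with means $x_{u,j}$.

**Spreading the output.** Call $\mathsf R$ *good* if $\Phi$ is $\alpha$-accurate on it and more than $3\alpha n$ of its sources are non-idle. By the Chernoff bound, $\mathsf R$ is good with probability at least $0.95-e^{-\alpha n/8}\ge0.9$.

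Let $p_x(w)$ be the probability that $\mathsf R$ is good and its leaf begins with the word $w$. This is a polynomial in $x$. For each internal node $u$ and $1\le j\le d$, put
$$f_{u,j}(x)=p_x(uj)-p_x(u0).$$
If $x_{u,j}=0$, an accurate update at $u$ has $v[j]\le\alpha$ almost surely, so $p_x(uj)=0$ and $f_{u,j}\le0$. If $x_{u,j}=1$, a good sample has $v[j]>2\alpha$ at $u$ almost surely, so $p_x(u0)=0$ and $f_{u,j}\ge0$.

The Poincaré–Miranda theorem states that a continuous map $f:[0,1]^N\to\mathbb R^N$ has a zero if each $f_i$ is nonpositive on $\{x_i=0\}$ and nonnegative on $\{x_i=1\}$. Fix such a zero $x$, and set $\mathcal D=\mathcal D_x$. By induction on depth, all leaves have the same value $p_x(w)\in[0.9/L,1/L]$.

Call a leaf *light* if its total probability is at most $1.25/L$. Every other leaf receives more than $0.25/L$ from samples that are not good. So at least $0.6L$ leaves are light, and their total probability is at least $0.54$.

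**Expansion.** Let $\Delta'\le\Delta_c(\Phi,\mathcal D)$ be the probability that at most $c$ additions can change the leaf. We prove (3) for $\Delta'$, and may assume that $\Delta'<1/4$.

Let $S_w$ be the set of samples whose leaf is $w$ and cannot be changed. These sets have total measure $1-\Delta'$. Those belonging to light leaves have total measure at least $0.29$.

If two samples differ in at most $c$ positions, adding to each the differing entries of the other produces the same multiset. Hence the sets $N_{\lfloor c/2\rfloor}(S_w)$ are pairwise disjoint. Put
$$\epsilon=4\alpha,\qquad\lambda=\min\Big\{\frac1{100},\sqrt{\frac{\log L}{40\alpha n}}\Big\}.$$
Lemma 3.4 applies to every set of positive measure at most $1.5/L$, because $\log(L/1.5)\ge0.4\log L$ for $L\ge2$.

For a light leaf, apply the lemma repeatedly, until either $\lfloor c/2\rfloor$ steps are complete or the measure exceeds $1.5/L$. The measure of $S_w$ grows by a factor of at least $1+\min\{0.2,\lfloor c/2\rfloor\lambda/100\}$. Disjointness now gives
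$$1\ge1-\Delta'+0.29\min\{0.2,\lfloor c/2\rfloor\lambda/100\}.$$
Since $\log L=T\log(d+1)$ and $c\ge2$, this proves (3).

**Total variation.** Let $\mathcal W$ be a uniformly random set of leaves. Consider the adversary that moves the leaf from outside $\mathcal W$ into $\mathcal W$ whenever it can, and otherwise adds nothing. For each sample whose leaf can be changed, it makes such a move with probability at least $1/4$ over $\mathcal W$. So for some fixed $\mathcal W$, it raises the probability of $\mathcal W$ by at least $\Delta'/4$. This completes the proof of Theorem 2.3.

**Coordinate-wise operators.** Each coordinate rule, applied to the votes, is an accurate operator for the protocol above with $d=T=1$. Theorem 2.3 gives a vote law $\mathcal D_j$ on $\{0,1\}$ under which the $j$-th rule has inconsistency rate at least
$$p=\kappa\min\big\{1,\ c\sqrt{\log2/(\alpha n)}\big\}.$$
Under $\mathcal D_1\times\dots\times\mathcal D_d$, the $d$ inconsistency events are independent. Any one of them lets the adversary change the update. The overall rate is therefore at least $1-(1-p)^d\ge\frac12\min\{1,dp\}$, which proves Corollary 2.4. ∎
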